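\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbb S}
\newcommand{\bG}{\mathbb G}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Likelihood inference in large network games]{Likelihood Inference in Large Network Games: A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of Xu's theorem that the approximated maximum likelihood estimator in a single large network game is asymptotically normal, with the inverse Fisher information as its variance. The equilibrium is the fixed point of a contraction that is linear in the parameter. As a result, nonsingular information at the true value forces the Kullback--Leibler divergence to grow quadratically over the whole parameter space, and one expansion of the likelihood delivers consistency, the rate and the limit law. The proof uses no rank condition, no second derivative of the equilibrium, and no uniform law of large numbers for dependent data.

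\medskip
\noindent\textbf{Keywords:} Network games, contraction, Fisher information, approximated maximum likelihood

\smallskip
\noindent\textbf{JEL}: C13, C35 and C72
\end{abstract}

\maketitle

\section{Introduction}

Data on peer effects often come from one large network, in which every choice probability depends on the characteristics of every player. \cite{xu} models such data as the equilibrium of a discrete game with private information. He estimates the payoffs by maximizing an approximated likelihood, obtained by solving a small game around each player. His main result, Theorem 3,\footnote{Numbered statements of \cite{xu}, and comments on their proofs, refer to the arXiv version.} says that this estimator has the limit law $N(0,J^{-1})$, where $J$ is the limiting Fisher information. In this paper, we prove that theorem by a more direct argument.

The original proof has two stages. The first obtains consistency from an identification result and a uniform law of large numbers, proved by bracketing and by neighborhoods whose radius grows with the network. The second expands the first order condition, and calls for another uniform law for the Hessian. To carry this out in full, one must show that the maximum of the expected likelihood is well separated, and control the higher derivatives of the equilibrium, both uniformly in the size of the network.

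Our argument rests on one observation. Move the parameter from $\theta$ to $\theta+v$, where $v$ need not be small. The exact change in the equilibrium and its linear approximation solve two contraction equations \emph{with the same forcing term}, so their sizes are comparable. The Fisher information measures the linear approximation, and the Kullback--Leibler divergence measures the exact change. Hence the divergence is at least a multiple of $\|v\|^2$ on the entire parameter space, and no preliminary consistency stage is needed. We can then condition on the public information, which makes the choices independent, and finish with Hoeffding's inequality and by completing a square. The randomness of the network enters once, in a variance bound for neighborhoods of fixed radius.

Several ingredients are borrowed. The contraction, the decay of dependence with distance, the linearity of the log-odds, the count of overlapping neighborhoods and the conditional central limit theorem all appear in \cite{xu}; we reprove them in the form needed here. For uniqueness under moderate interactions, see also \cite{bd} and \cite{lll}. That nonsingular information can give global identification is classical for exponential families \citep{roth}. Quadratic separation is a familiar hypothesis in nonlinear regression \citep[see][]{pr,sd}, and completing the square is a standard device for M-estimators \citep[Theorem 5.23]{vdv}. Our contribution is to derive the separation from the information matrix, uniformly over networks, and to build the proof on it.

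Later work on these games has mostly turned to nested pseudo likelihood estimators. \cite{lx} assume that the population pseudo likelihood problem has a unique fixed point, and \cite{lsz} that it has an isolated one. Closest to our identification step is \cite{qi}, who separates equilibria in empirical mean square under a uniform rank condition, for binary choices on a dense network. We know of no other proof of Xu's theorem itself.

Section 2 sets up the game, Section 3 states the quadratic bound, and Section 4 states the theorem. Section 5 concludes. The Appendix contains all proofs.

\section{The Model}

There are $n$ players, and the set of actions is $A=\{0,\dots,K\}$. Player $i$ has covariates $X_i\in\R^d$ and a set $F_i$ of $Q_i$ friends among the other players. The state $\bS=(X_i,F_i)_{i\le n}$ is public. Put $g_{ij}=1/Q_i$ if $j\in F_i$, and $g_{ij}=0$ otherwise. Players choose their actions $Y_i$ simultaneously, and action $k$ pays player $i$
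\[
X_i'b_k+\sum_{\ell=1}^K a_{k\ell}\sum_j g_{ij}\one(Y_j=\ell)+\epsilon_{ik},
\]
where $b_0=0$, $a_{0\ell}=0$, and only $i$ observes the shocks $\epsilon_{ik}$. The parameter is the $K\times(d+K)$ matrix $c=(b,a)$, which we also regard as a vector in $\R^P$ with Euclidean norm $\|c\|$. It ranges over a set $\Theta$, and its true value is $\theta=(\beta,\alpha)$.

\begin{assumption}\label{a:shock}
The $\epsilon_{ik}$ are i.i.d.\ standard type I extreme value, independent of $\bS$.
\end{assumption}

\begin{assumption}\label{a:compact}
$\Theta$ is compact with $\theta$ in its interior, and $(X_i,Q_i)$ lies in a fixed bounded set.
\end{assumption}

\subsection{Bayesian Nash Equilibrium}

For $z\in\R^K$, set $z_0=0$ and
\[
\psi(z)=\ln\sum_{k\in A}e^{z_k},\qquad \Lambda=\nabla\psi,\qquad V=\nabla^2\psi .
\]
Let $u_i\in\R^K$ list $i$'s expected payoffs from actions $1,\dots,K$, net of shocks. By the logit formula, she takes these actions with probabilities $\Lambda(u_i)$. Equilibria therefore correspond to fixed points $u=(u_1,\dots,u_n)$ of
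\begin{equation}\label{T}
(T_cu)_i=bX_i+\sum_j g_{ij}\,a\Lambda(u_j).
\end{equation}
This expression is linear in $c\in\R^P$. So if $u(c)$ and $u(\tilde c)$ are fixed points of $T_c$ and $T_{\tilde c}$, then
\begin{equation}\label{key}
u(c)-u(\tilde c)=\big[T_cu(c)-T_cu(\tilde c)\big]+T_{c-\tilde c}\,u(\tilde c).
\end{equation}

\subsection{Unique equilibrium}

\begin{assumption}\label{a:mild}
$\lambda\equiv\frac12\sup_{c\in\Theta}\max_{k,m\in A,\ \ell\ge1}|a_{k\ell}-a_{m\ell}|<1$.
\end{assumption}

\begin{assumption}\label{a:degree}
No player is named as a friend by more than $c_0$ players, where $c_0\ge1$ is fixed.
\end{assumption}

We use the norm $|z|=\max_{k,m\in A}|z_k-z_m|$ on $\R^K$, and for profiles the norms
\[
\|u\|_q=\Big(\frac1n\sum_i|u_i|^q\Big)^{1/q},\qquad \|u\|_\infty=\max_i|u_i|,
\]
which increase with $q$. Constants $C$, and those implicit in $O(\cdot)$, may change from line to line but never depend on $n$, $i$, $c$ or $\bS$.

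\begin{lemma}\label{l:unique}
Let Assumptions \ref{a:shock}--\ref{a:degree} hold. For $c\in\Theta$ and $1\le q\le\infty$, the Jacobian of $T_c$ has operator norm at most $\lambda c_0^{1/q}$ in $\|\cdot\|_q$ at every point. The map $T_c$ has a unique fixed point $u(c)$, and for $c,\tilde c\in\Theta$,
\[
\|u(c)\|_\infty\le C,\qquad \|u(c)-u(\tilde c)\|_\infty\le C\|c-\tilde c\|.
\]
\end{lemma}

Likelihoods are averages, so we want a contraction in an averaged norm. The norm $\|\cdot\|_2$ may not give one, but a large exponent does. From now on, fix a finite $p\ge2$ with
\[
\rho\equiv\lambda c_0^{1/p}<1 .
\]

\subsection{Network decaying dependence}

Let $N_{(i,r)}$ be the set of players that can be reached from $i$ in at most $r$ friendship links. Let $\bG_{(i,r)}$ be the graph on this set, rooted at $i$, and let $\bS_{(i,r)}$ be that graph with the covariates attached. Both are taken up to relabeling of the players.

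The subnetwork game of radius $h$ around $i$ keeps only the players in $N_{(i,h)}$, and restricts the sums in \eqref{T} to them. Write $u_i^h(c)$ for $i$'s entry in its equilibrium. Write also $u^{[r]}(c)=T_c^r0$ for the $r$-th iterate of \eqref{T} started from zero.

\begin{lemma}\label{l:local}
Let Assumptions \ref{a:shock}--\ref{a:degree} hold. For $c\in\Theta$, $u_i^{[r]}(c)$ is a function of $\bS_{(i,r)}$, the same for all $i$ and $n$. Moreover, with $C$ independent of $r$ and $h$,
\[
|u_i(c)-u_i^{[r]}(c)|\le C\lambda^r,\qquad |u_i(c)-u_i^h(c)|\le C\lambda^h .
\]
\end{lemma}

\section{Identification}

The results of this section hold for each $n$ and each realization of $\bS$. Let $\Delta(c)=u(c)-u(\theta)$. We first compare $\Delta$ with its linear approximation.

\begin{lemma}\label{l:chord}
Let Assumptions \ref{a:shock}--\ref{a:degree} hold. There is a linear map $Dv=(D_1v,\dots,D_nv)$ with $\|Dv\|_\infty\le C\|v\|$ on $\R^P$ such that, for every $c=\theta+v\in\Theta$,
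\[
\|\Delta(c)-Dv\|_\infty\le C\|v\|^2\qquad\text{and}\qquad \|Dv\|_p\le C\|\Delta(c)\|_p .
\]
\end{lemma}

Thus $D$ is the derivative of the equilibrium at $\theta$. The last inequality is the heart of the proof, because it holds however far $c$ is from $\theta$.

Let $y_i=(\one(Y_i=1),\dots,\one(Y_i=K))'$. Player $i$'s loglikelihood is $y_i'u_i(c)-\psi(u_i(c))$. Given $\bS$, the residuals $e_i=y_i-\Lambda(u_i(\theta))$ are independent, with mean zero and variance $V_i=V(u_i(\theta))$. Her score at $\theta$ is $D_i'e_i$. Her conditional information and Kullback--Leibler divergence are
\[
\cI_i=D_i'V_iD_i,\qquad H_i(c)=\psi(u_i(c))-\psi(u_i(\theta))-\Lambda(u_i(\theta))'\Delta_i(c).
\]
Let $\bar\cI$ and $H(c)$ be their averages over $i$.

\begin{lemma}\label{l:id}
Let Assumptions \ref{a:shock}--\ref{a:degree} hold.
\begin{enumerate}
\item[(i)] $H_i(\theta+v)=\frac12v'\cI_iv+O(\|v\|^3)$ for $\theta+v\in\Theta$.
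\item[(ii)] For each $\mu>0$ there is $\kappa>0$, independent of $n$ and $\bS$, such that if all eigenvalues of $\bar\cI$ are at least $\mu$, then
\[
H(c)\ge\kappa\|c-\theta\|^2\quad\text{for all }c\in\Theta .
\]
\end{enumerate}
\end{lemma}

\section{Estimation}

The average loglikelihood and its approximation are
\[
\hat L(c)=\frac1n\sum_i\big[y_i'u_i(c)-\psi(u_i(c))\big],\qquad
\hat L^h(c)=\frac1n\sum_i\big[y_i'u^h_i(c)-\psi(u^h_i(c))\big].
\]
Xu's estimator $\hat\theta$ is a measurable maximizer of $\hat L^h$ over $\Theta$, where $h$ depends on $n$.

\subsection{Asymptotic analysis}

Two more assumptions govern the sequence of games.

\begin{assumption}\label{a:network}
For each fixed $r$: (i) the laws of the $\bG_{(i,r)}$ converge to a common limit as $n\to\infty$, uniformly in $i$; (ii) $\bG_{(i,r)}$ and $\bG_{(j,r)}$ are independent given that $N_{(i,r)}\cap N_{(j,r)}=\emptyset$. Also, (iii) given the network, the $X_i$ are i.i.d.\ with a fixed law.
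\end{assumption}

\begin{assumption}\label{a:info}
The variance $J_n=\E\,\cI_1$ of player 1's score tends to a nonsingular matrix $J$.
\end{assumption}

Assumptions \ref{a:shock}--\ref{a:info} are, in order, Assumptions 1, 7, 8, 10, 9 and 12 of \cite{xu}, except that his Assumption 8 imposes the stronger bound $2\lambda<(K+1)/K$. In Assumption \ref{a:network} we have spelled out the sense in which he uses his condition. Uniformity in $i$ is what allows him to equate the average information with that of player 1 in the limit, and the conditioning in (ii) follows his discussion of the assumption. We need Assumption \ref{a:network} only for the next lemma.

\begin{lemma}\label{l:lln}
Under Assumptions \ref{a:shock}--\ref{a:info}, $\bar\cI\overset{p}{\to}J$.
\end{lemma}

\begin{theorem}\label{main}
Let Assumptions \ref{a:shock}--\ref{a:info} hold, and put $Z=n^{-1/2}\sum_iD_i'e_i$. If $h\to\infty$, then $\hat\theta\overset{p}{\to}\theta$. If $n\lambda^h\to0$, then
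\[
\sqrt n(\hat\theta-\theta)=J^{-1}Z+o_p(1)\overset{d}{\to}N(0,J^{-1}).
\]
\end{theorem}

Xu's Assumption 11 makes $h$ grow like a positive power of $n$, so that $n\lambda^h\to0$. Theorem \ref{main} therefore contains his Theorem 3, and shows that his rank condition (his Assumption 6) can be deleted from it. The proof also applies to the exact MLE, with $\lambda^h$ replaced by zero, so the two estimators differ by $o_p(n^{-1/2})$.

\section{Conclusion}

When the best response is a contraction that is linear in the parameter, local information controls global identification. For the network game, this reduces the asymptotic theory to a first order expansion of the equilibrium at one point and a law of large numbers for one matrix. Any other model of the network and the covariates that satisfies Assumptions \ref{a:shock}--\ref{a:degree}, and under which $\bar\cI$ converges in probability to a nonsingular constant matrix, is covered by the same proof.

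\appendix

\section{Equilibrium and identification}

\subsection{Proof of Lemma \ref{l:unique}}

Fix $x,z\in\R^K$, and let $\xi$ be a random action with $\PP(\xi=k)=e^{x_k-\psi(x)}$. Differentiation gives $(V(x)z)_k=\PP(\xi=k)(z_k-\E z_\xi)$. The variable $z_\xi$ lies in an interval of length $|z|$, so
\begin{equation}\label{V}
z'V(x)z=\operatorname{Var}(z_\xi)\le\frac{|z|^2}4,\qquad
\sum_{k=1}^K|(V(x)z)_k|\le\E|z_\xi-\E z_\xi|\le\frac{|z|}2 .
\end{equation}
By Assumption \ref{a:mild}, $|aw|\le2\lambda\sum_\ell|w_\ell|$ for $w\in\R^K$. Hence $|aV(x)z|\le\lambda|z|$.

The Jacobian of $T_c$ at $u$ sends a profile $z$ to the profile with entries $\sum_jg_{ij}aV(u_j)z_j$. The $i$-th entry has norm at most $\lambda\sum_jg_{ij}|z_j|$. The rows of $(g_{ij})$ sum to at most $1$, which settles $q=\infty$. Its columns sum to at most $c_0$, so for finite $q$ Jensen's inequality gives
\[
\sum_i\Big(\sum_jg_{ij}|z_j|\Big)^q\le\sum_{i,j}g_{ij}|z_j|^q\le c_0\sum_j|z_j|^q .
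\]
This proves the bound on the Jacobian. In particular, $T_c$ is a $\lambda$-contraction in $\|\cdot\|_\infty$ and has a unique fixed point.

Since $X_i$ and $\Lambda$ are bounded,
\begin{equation}\label{force}
\|T_vu\|_\infty\le C\|v\|\quad\text{for every }v\in\R^P\text{ and every profile }u .
\end{equation}
Thus $u(c)=T_cu(c)$ is bounded, and \eqref{key} gives $(1-\lambda)\|u(c)-u(\tilde c)\|_\infty\le C\|c-\tilde c\|$. \qed

\subsection{Proof of Lemma \ref{l:local}}

By contraction, $\|u(c)-T_c^r0\|_\infty\le\lambda^r\|u(c)\|_\infty\le C\lambda^r$. Computing $(T_c^r0)_i$ uses \eqref{T} only for players fewer than $r$ links from $i$, and all their friends lie in $N_{(i,r)}$. So $u_i^{[r]}(c)$ is determined by $\bS_{(i,r)}$.

For the same reason, $i$'s $h$-th iterate in the subnetwork game is also $u_i^{[h]}(c)$. The weights of that game still have row sums at most $1$, so its map is a $\lambda$-contraction satisfying \eqref{force}. Hence $u_i^h(c)$ is well defined and, like $u_i(c)$, lies within $C\lambda^h$ of $u_i^{[h]}(c)$. \qed

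\subsection{Proof of Lemma \ref{l:chord}}

Let $M$ be the Jacobian of $T_\theta$ at $u(\theta)$. By Lemma \ref{l:unique}, $I-M$ has an inverse of norm at most $1/(1-\rho)$ in both $\|\cdot\|_p$ and $\|\cdot\|_\infty$. Define $Dv=(I-M)^{-1}T_vu(\theta)$. This is linear in $v$, and $\|Dv\|_\infty\le C\|v\|$ by \eqref{force}.

For $c=\theta+v\in\Theta$ and $\Delta=\Delta(c)$, identity \eqref{key} reads
\begin{equation}\label{same}
(I-M)Dv=T_vu(\theta)=\Delta-\big[T_cu(c)-T_cu(\theta)\big].
\end{equation}
Taking $p$-norms gives $(1-\rho)\|Dv\|_p\le(1+\rho)\|\Delta\|_p$, which is the last claim.

By \eqref{same} again, $(I-M)(\Delta-Dv)=T_cu(c)-T_cu(\theta)-M\Delta$. The $i$-th entry of this profile is
\[
\sum_jg_{ij}\Big\{a\big[\Lambda(u_j(c))-\Lambda(u_j(\theta))-V_j\Delta_j\big]+(a-\alpha)V_j\Delta_j\Big\}.
\]
It is $O(\|v\|^2)$, by Taylor's theorem for $\Lambda$ on a fixed ball and because $\|\Delta\|_\infty\le C\|v\|$. Applying $(I-M)^{-1}$ completes the proof. \qed

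\subsection{Proof of Lemma \ref{l:id}}

All the $u_i(c)$ lie in a fixed closed ball. On that ball, $\psi$ has bounded third derivatives. Also $V$ is uniformly positive definite there: it is continuous, and since $z_0=0$, the variance in \eqref{V} vanishes only for $z=0$. For $c=\theta+v\in\Theta$, Taylor's theorem therefore gives
\begin{equation}\label{KL}
H_i(c)=\tfrac12\Delta_i'V_i\Delta_i+O(|\Delta_i|^3),\qquad |\Delta_i|^2\le CH_i(c).
\end{equation}
Substituting $\Delta_i=D_iv+O(\|v\|^2)$ proves (i).

For (ii), \eqref{V} gives $\mu\|v\|^2\le v'\bar\cI v\le\|Dv\|_2^2\le\|Dv\|_p^2$. By Lemma \ref{l:chord}, Lemma \ref{l:unique} and \eqref{KL},
\[
\mu^{p/2}\|v\|^p\le C\|\Delta\|_p^p\le C\|\Delta\|_\infty^{p-2}\|\Delta\|_2^2\le C\|v\|^{p-2}H(c).
\]
So $\kappa=\mu^{p/2}/C$ has the required property. \qed

\section{Asymptotic properties}

\subsection{Proof of Lemma \ref{l:lln}}

Fix a unit vector $v$ and $\eta>0$. For $t>0$ so small that $\theta+tv\in\Theta$, let $\phi_i$ be the quantity $2H_i(\theta+tv)/t^2$, computed with $u_i^{[r]}(\cdot)$ in place of $u_i(\cdot)$. The formula for $H_i(c)$ is Lipschitz in $(u_i(\theta),u_i(c))$ on bounded sets. By Lemmas \ref{l:id}(i) and \ref{l:local},
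\begin{equation}\label{approx}
|v'\cI_iv-\phi_i|\le C(t+\lambda^r/t^2)\le\eta ,
\end{equation}
once we fix $t$ small and then $r$ large, both independently of $n$.

Now $\phi_i$ is a fixed function of $\bS_{(i,r)}$, bounded by some $B$. By Assumption \ref{a:network}(iii), its mean given the network is a fixed function of $\bG_{(i,r)}$, and this graph takes finitely many values. So $\max_i|\E\phi_i-\E\phi_1|\to0$ by Assumption \ref{a:network}(i).

Let $\pi_{ij}$ be the probability that $N_{(i,r)}$ and $N_{(j,r)}$ meet. Given that they do not, $\phi_i$ and $\phi_j$ are independent, by Assumption \ref{a:network}(ii) and (iii). Conditioning on an event of probability $1-\pi$ changes the mean of a variable bounded by $B$ by at most $2B\pi$. Applying this to $\phi_i$, $\phi_j$ and $\phi_i\phi_j$ gives $|\operatorname{Cov}(\phi_i,\phi_j)|\le6B^2\pi_{ij}$, a bound that is trivial if $\pi_{ij}=1$. By Assumption \ref{a:degree}, each player lies in at most $m=1+c_0+\dots+c_0^r$ of the sets $N_{(i,r)}$, so at most $nm^2$ ordered pairs of these sets meet. Hence
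\[
\operatorname{Var}\Big(\frac1n\sum_i\phi_i\Big)\le\frac{6B^2}{n^2}\sum_{i,j}\pi_{ij}\le\frac{6B^2m^2}{n}.
\]
It follows that $n^{-1}\sum_i\phi_i-\E\phi_1\overset{p}{\to}0$. By \eqref{approx}, $|v'(\bar\cI-J_n)v|\le2\eta+o_p(1)$. Since $\eta$ and $v$ are arbitrary, the matrices are symmetric and $J_n\to J$, the lemma follows. \qed

\subsection{Proof of Theorem \ref{main}}

For $c=\theta+v\in\Theta$, the definitions give the exact decomposition
\begin{equation}\label{decomp}
\hat L(c)-\hat L(\theta)=\frac{Z'v}{\sqrt n}-H(c)+R(c),\qquad R(c)=\frac1n\sum_ie_i'\big(\Delta_i(c)-D_iv\big).
\end{equation}
Because $\psi$ is Lipschitz, Lemma \ref{l:local} gives $|\hat L^h-\hat L|\le C\lambda^h$ on $\Theta$. Therefore
\begin{equation}\label{near}
\hat L(\hat\theta)\ge\hat L(c)-C\lambda^h\quad\text{for all }c\in\Theta .
\end{equation}

\emph{The score.} Given $\bS$, the $D_i'e_i$ are independent, centered and uniformly bounded, with variances $\cI_i$. For fixed $s\in\R^P$,
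\[
\E\big[e^{\mathrm{i}s'Z}\,\big|\,\bS\big]=\prod_{j=1}^n\Big(1-\frac{s'\cI_js}{2n}+O(n^{-3/2})\Big)=e^{-s'\bar\cI s/2}+O(n^{-1/2}).
\]
Take expectations. Lemma \ref{l:lln} and bounded convergence give $Z\overset{d}{\to}N(0,J)$.

\emph{The remainder.} By the inequality of \cite{hoef}, the average of $n$ independent centered variables bounded by $B$ exceeds $x$ in absolute value with probability at most $2e^{-nx^2/(2B^2)}$. By Lemma \ref{l:chord}, this applies to $R(c)$ given $\bS$, with $B=C\|v\|^2$. Thus
\[
\PP\big(|R(c)|>n^{-1/4}\|c-\theta\|^2\big)\le2e^{-\sqrt n/C}.
\]
Take a union bound over an $n^{-2}$-net in $\Theta$ with at most $Cn^{2P}$ points. Both $R(c)$ and $\|c-\theta\|^2$ are $C$-Lipschitz on $\Theta$, the former by Lemmas \ref{l:unique} and \ref{l:chord}. So, with probability tending to one,
\begin{equation}\label{rem}
|R(c)|\le n^{-1/4}\|c-\theta\|^2+Cn^{-2}\quad\text{for all }c\in\Theta .
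\end{equation}

\emph{The rate.} The matrix $J$ is positive definite, being a nonsingular limit of variances. By Lemma \ref{l:lln}, the bound of Lemma \ref{l:id}(ii) holds for a fixed $\kappa>0$ with probability tending to one. Put $\hat t=\sqrt n(\hat\theta-\theta)$ and take $c=\theta$ in \eqref{near}. By \eqref{decomp} and \eqref{rem}, with probability tending to one,
\[
(\kappa-n^{-1/4})\|\hat t\|^2\le\|Z\|\,\|\hat t\|+Cn\lambda^h+C/n .
\]
Hence $\hat\theta-\theta=O_p(n^{-1/2}+\lambda^{h/2})$, which proves consistency.

\emph{The limit.} Suppose $n\lambda^h\to0$, so that $\hat t=O_p(1)$. Let $t^*=J^{-1}Z$, which is also $O_p(1)$. Since $\theta$ is interior, $\theta+t^*/\sqrt n\in\Theta$ with probability tending to one. For $t=\hat t$ and for $t=t^*$, \eqref{decomp}, \eqref{rem} and Lemmas \ref{l:id}(i) and \ref{l:lln} give
\begin{align*}
n\big[\hat L(\theta+t/\sqrt n)-\hat L(\theta)\big]&=Z't-\tfrac12t'Jt+o_p(1)\\
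&=\tfrac12Z'J^{-1}Z-\tfrac12(t-t^*)'J(t-t^*)+o_p(1).
\end{align*}
By \eqref{near}, the value at $\hat t$ is at least the value at $t^*$ minus $o(1)$. So $(\hat t-t^*)'J(\hat t-t^*)=o_p(1)$, and $\hat t=J^{-1}Z+o_p(1)\overset{d}{\to}N(0,J^{-1})$. \qed

\subsubsection*{Remark}
Xu's intermediate consistency result (his Theorem 2), which we have bypassed, assumes a rank condition instead of Assumption \ref{a:info}. It follows from the same argument if that condition is understood uniformly in $n$. Let $W_i=(X_i',\sum_jg_{ij}\Lambda(u_j(\theta))')'$, and suppose the eigenvalues of $\E W_1W_1'$ stay away from zero. By Lemma \ref{l:local}, $W_i$ is within $C\lambda^r$ of a fixed function of $\bS_{(i,r+1)}$. The mean and variance bounds in the proof of Lemma \ref{l:lln} then give $n^{-1}\sum_iW_iW_i'-\E W_1W_1'\overset{p}{\to}0$. Regarding $v$ as a matrix, $(T_vu(\theta))_i=vW_i$. So \eqref{same}, Lemma \ref{l:unique} with $q=2$, and \eqref{KL} show that, with probability tending to one,
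\[
\|v\|^2\le C\|T_vu(\theta)\|_2^2\le C\|\Delta(c)\|_2^2\le CH(c)\quad\text{for all }c=\theta+v\in\Theta .
\]
Since $\E\|Z\|^2\le C$, the rate step applies as before, whether or not $\theta$ is interior.

\end{document}
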